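# A Short Convergence Proof for Hierarchical Gradient Tracking in Fog Learning Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-decentralized gradient tracking (SD-GT), due to Chen, Wang and Brinton, trains a model over subnets whose clients exchange models locally and are sampled by a server. Its main guarantee is a non-convex convergence bound with no data heterogeneity constants. However, the existing proof couples five lemmas through a Lyapunov function, and it replaces the sampled average received by the server with its expectation. In this work, we give a short proof in which one calculation handles both tracking terms and the triangle inequality replaces the Lyapunov function. We keep the sampling error as an explicit term. When it vanishes, as the existing proof implicitly assumes, we obtain the full bound for all sampling rates and topologies, over a wider range of step sizes. We also show that this term cannot be dropped. Read literally, the original theorem is false under partial sampling, because SD-GT can diverge on two quadratics however small the step size is. Changing the uploaded vector restores convergence at no communication cost.

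## I. Introduction

In federated learning (FL), $n$ clients with private losses $f_i$ cooperate to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f_i(x;\xi).\tag{1}$$

In fog networks, device-to-device (D2D) links are much cheaper than links to the server. Semi-decentralized FL [3] therefore mixes models frequently inside subnets and lets the server contact only a sample of each subnet.

### A. Semi-Decentralized Gradient Tracking

SD-GT [1], [2] corrects each local gradient with two tracking terms, one for heterogeneity within a subnet and one for heterogeneity between subnets. Let $\gamma$ be the step size and $K$ the number of local steps per round. Let $p,q\in(0,1]$ measure the sampling rate and the subnet connectivity (Sec. IV-A). The main theorem of [1], its Theorem 1, asserts that for $\gamma<\mathcal O(p^2q/(KL))$ and $T>K$,

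$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar x_{\rm g}^t)\|^2\le\mathcal O\!\left(\frac{\mathcal E_1}{TK\gamma}+\frac{L\gamma\sigma^2}{n}+\frac{L^2K\gamma^2\sigma^2}{p^4q^2}\right).\tag{2}$$

Here $\mathcal E_1$ is the initial optimality gap, and $\bar x_{\rm g}^t$ is the server model averaged over client sampling.

### B. The Sampling Problem

The proof in [1] bounds four coupled errors in separate lemmas. It combines them with a descent lemma, choosing three constants to meet five sign conditions. It also lets the sampled clients receive the *expected* server message. In the actual algorithm, that message is correlated with the choice of its recipients, and this correlation can destabilize the method. This leads to the following question:

> ***Can (2) be proved directly, with an exact account of the error caused by sampling?***

### C. Outline and Summary of Contributions

- We give a short, self-contained proof of (2) with an explicit sampling error (Theorem 1). For the recursion analyzed in [1], this error is zero. We then obtain (2) for all $p,q$, with $p^2q$ improved to $p\min(p,q)$ (Corollary 1).
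- We show that the literal statement of (2), for the published algorithm under arbitrary partial sampling, is false (Theorem 2). Some qualification such as ours is therefore necessary.
- We bound the sampling error in terms of the problem parameters (Theorem 3). This covers the published algorithm when the samples are large, and a one-line modification of it for all sample sizes.

## II. Related Works

### A. Semi-Decentralized and Hierarchical FL

The only earlier analyses of SD-GT that we know are the Lyapunov arguments in [1] and its conference version [2]. PISCO [4] combines gradient tracking with randomly timed server rounds. MTGC [5] uses two correction terms together with an aggregator in every group. These are different algorithms, and their guarantees do not give (2).

### B. Analyses of Gradient Tracking

Our tracking errors and descent lemma are those of [1], which follows SCAFFOLD [6] and K-GT [7]. Closing a cycle of inequalities between norms of whole sequences is the small-gain method, used for gradient tracking by Nedić, Olshevsky and Shi [8]. Xin, Khan and Kar [9] absorb cumulative consensus errors into cumulative descent in the non-convex stochastic setting. Our contribution is to put both trackers of SD-GT in one form and to bound every error by one quantity, so that the cycle becomes a single scalar inequality. We use no result of these papers without proof.

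Alghunaim, Cai and Sayed [10] use a two-agent network with a negative eigenvalue to exhibit noise amplification in ordinary gradient tracking. Our counterexample uses the same kind of network. Its instability comes from sampling, and it persists without noise and for arbitrarily small steps.

## III. The SD-GT Method

We first fix the network notation (Sec. III-A) and write the algorithm in matrix form (Sec. III-B). We then isolate the sampling error (Sec. III-C).

### A. Network Model and Timescales

The clients form $S$ subnets of sizes $m_s$, with doubly stochastic mixing matrices $W_s$. Set

$$W=\operatorname{diag}(W_s),\qquad J_s=\tfrac1{m_s}\mathbf 1\mathbf 1^\top,\qquad J_c=\operatorname{diag}(J_s),\qquad J=\tfrac1n\mathbf 1\mathbf 1^\top .$$

Then $J$, $J_c-J$ and $I-J_c$ are orthogonal projections, $\|W\|_2\le1$, and $WJ_c=J_cW=J_c$. Client vectors are the rows of $n\times d$ matrices. A single vector is identified with the matrix that has it in every row.

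Each round $t=1,\dots,T$ has $K$ local steps, and we write $\eta=K\gamma$. The server then draws $h_s\ge1$ clients from subnet $s$, uniformly without replacement, independently across subnets and of the past. Two matrices describe the draw:

- $A^t$ replaces each row by the average of the sampled rows of its subnet. Thus $J_cA^t=A^t$ and $\mathbb EA^t=J_c$.
- $B^t$ is the diagonal $0/1$ matrix marking the unsampled clients. Its diagonal entries in subnet $s$ have mean $\beta_s=1-h_s/m_s$.

### B. Learning Model

Let $x^t$ be the server model, $X^{t,k}$ the client models, and $Y^t,Z^t$ the tracking terms. Let $G^{t,k}$ collect the stochastic gradients at $X^{t,k}$, and put $\bar G^t=\frac1K\sum_{k=1}^KG^{t,k}$. With $G^0$ the stochastic gradients at a given point $x^0$, the initialization is

$$x^1=X^{1,1}=x^0,\qquad Y^1=-(J_c-J)G^0,\qquad Z^1=-(I-J_c)G^0 .$$

Algorithm 1 of [1] then reads

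$$X^{t,k+1}=W\big(X^{t,k}-\gamma(G^{t,k}+Y^t+Z^t)\big),\qquad k=1,\dots,K,\tag{3a}$$
$$Z^{t+1}=WZ^t-(I-W)\bar G^t,\tag{3b}$$
$$x^{t+1}=x^t+JA^tU^t,\tag{3c}$$
$$Y^{t+1}=B^tY^t+\eta^{-1}(I-B^t)(I-J)A^tU^t,\tag{3d}$$
$$X^{t+1,1}=B^tX^{t,K+1}+(I-B^t)x^{t+1},\tag{3e}$$

where each sampled client sends its row of the **published upload**

$$U^t=X^{t,K+1}-X^{t,1}+\eta Y^t .$$

The server in (3) weights subnet $s$ by $m_s/n$. The algorithm in [1] uses $1/S$, and its proof treats the two weights as equal, which they are for subnets of equal size. Otherwise $m_s/n$ is needed: with weights $1/S$, one local step, full sampling and exact gradients, the server runs gradient descent on a different objective.

### C. Connection with the Existing Analysis

By (3b), $J_cZ^t=0$ for all $t$. Applying $J_c$ to (3a) and summing over $k$ gives

$$J_cU^t=-\eta J_c\bar G^t.\tag{4}$$

Our main proof uses nothing else about the upload. We call $U^t$ *admissible* if it is square-integrable, is computed before the draw, and satisfies (4). There are two other natural choices:

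- The **mean upload** is $U^t=-\eta J_c\bar G^t$. A subnet can compute it along spanning trees with $2(m_s-1)$ extra D2D messages and no extra server traffic.
- The **gradient upload** is $U^t=-\eta(\bar G^t+Z^t)$. Each client already computes its row in order to update $Z^t$.

Define the *sampling error* $\Xi^t=\eta^{-1}(J_c-A^t)U^t$. It has mean zero given everything before the draw, and $J_c\Xi^t=\Xi^t$. By (4), updates (3c) and (3d) become

$$x^{t+1}=x^t-\eta J(\bar G^t+\Xi^t),\qquad Y^{t+1}=B^tY^t-(I-B^t)(J_c-J)(\bar G^t+\Xi^t).\tag{5}$$

Appendix A of [1] works with (5) without $\Xi^t$, restarts the sampled clients at the resulting server model, and replaces $B^t$ by $\mathbb EB^t$. We call (3), with the mean upload and with $\mathbb EB^t$ in place of $B^t$, the **averaged recursion**. It contains no sampling randomness, so it has $x^t=\bar x^t_{\rm g}$.

## IV. Analysis

We state the assumptions (Sec. IV-A), the results (Sec. IV-B), and the three lemmas behind them (Sec. IV-C). Complete proofs are in the appendices.

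### A. Convergence Analysis Assumptions

The assumptions are those of [1].

**Assumption 1 ($L$-smooth).** Every $\nabla f_i$ is $L$-Lipschitz, and $\mathcal E_1=f(x^0)-\inf f$ is finite.

**Assumption 2 (Mixing rate).** For every $s$, $\|W_s-J_s\|_2^2\le1-\rho_s$ for some $\rho_s\in(0,1]$.

**Assumption 3 (Bounded variance).** Every stochastic gradient uses a fresh independent sample, is unbiased, and has variance at most $\sigma^2$.

As in [1], let $p=\min_s(1-\beta_s^2)$ and $q=\min_s\rho_s$. We also write

$$\theta=\min(p,q)\ge pq,\qquad \bar\sigma=\frac{\sigma}{\sqrt K},\qquad \omega=\max_s\frac{m_s}n,\qquad \nu^2=\frac1{nT}\sum_{t=1}^T\mathbb E\|\Xi^t\|_F^2 .$$

### B. Convergence Analysis Results

**Theorem 1 (Non-convex).** *Under Assumptions 1–3, consider SD-GT with any admissible upload, or the averaged recursion. If $\gamma\le\frac{p\theta}{264KL}$ and $T\ge K$, then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x^t)\|^2\le\frac{4\mathcal E_1}{TK\gamma}+4L\gamma\Big(\frac{\sigma^2}n+K\omega\nu^2\Big)+\Big(\frac{264LK\gamma}{p\theta}\Big)^2(\bar\sigma+\nu)^2.\tag{6}$$

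Since $p\theta\ge p^2q$, this range of step sizes contains the range $\gamma\le p^2q/(945KL)$ used in [1]. When $\nu=0$, we recover both the bound and the rate stated there.

**Corollary 1.** *Under the conditions of Theorem 1, consider any of the following:*

1. *the averaged recursion, for any $p,q$;*
2. *SD-GT with random sampling and the mean upload, for any $p,q$;*
3. *SD-GT with the published upload and $p=1$, for any $q$.*

*Then $x^t$ satisfies (2), even with $p^4q^2$ replaced by $p^2\theta^2$. If $\mathcal E_1>0$, a suitable constant step size gives*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x^t)\|^2=\mathcal O\!\left(\sqrt{\frac{\mathcal E_1L\sigma^2}{nKT}}+\Big(\frac{\mathcal E_1L\sigma}{\sqrt K\,Tp\theta}\Big)^{2/3}+\frac{\mathcal E_1L}{Tp\theta}\right).\tag{7}$$

For the published upload with $p<1$, the terms containing $\nu$ cannot be deleted from (6).

**Theorem 2 (Divergence).** *Take one subnet with two clients, one of which is sampled in each round. Let $K=d=1$, $\sigma=0$, $x^0=1$, and*

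$$f_1(x)=\tfrac34x^2,\qquad f_2(x)=\tfrac14x^2,\qquad W=\frac18\begin{pmatrix}1&7\\7&1\end{pmatrix}.$$

*For every $0<\gamma\le1/100$, SD-GT with the published upload satisfies $|\mathbb Ex^t|\ge(6/5)^t$ for all large $t$.*

This instance satisfies Assumptions 1–3 with $L=3/2$, $p=3/4$ and $q=7/16$. Here $\nabla f(x)=x$. By Jensen's inequality, the left side of (2) tends to infinity with $T$, whether it is evaluated at $x^t$ or at any conditional expectation of $x^t$. The right side tends to zero. The losses are strongly convex, so the example also contradicts the literal statements of the two convex theorems in [1].

To control $\nu$, let $\kappa^2=\max_s\frac{m_s-h_s}{h_s(m_s-1)}\le1$, where a subnet with one client contributes zero.

**Theorem 3 (Sampled aggregation).** *Let Assumptions 1–3 hold, with $\gamma\le\frac{p^2q}{4200KL}$ and $T\ge K$. Consider SD-GT with either*

*(a) the gradient upload, and set $\chi=\kappa$; or*

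*(b) the published upload, and assume that $\chi=282\kappa/p^2$ is at most $1$.*

*Then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x^t)\|^2=\mathcal O\!\left(\frac{\mathcal E_1}{TK\gamma}+L\gamma\sigma^2\Big(\frac1n+\frac{\omega\chi^2}{q^2}\Big)+\frac{L^2K\gamma^2\sigma^2}{p^4q^2}\right).\tag{8}$$

This differs from (2) by one variance term, and it coincides with (2) for exact gradients. For equal subnets with $h_s=h$, we have $\omega\kappa^2\le1/(Sh)$, the reciprocal of the number of sampled clients. Part (a) allows all sample sizes, whereas part (b) needs very large or nearly complete samples.

### C. Proof Sketch and Key Intermediate Results

We work with norms rather than squared norms. For a random $n\times d$ matrix $V$, put $|V|=(\frac1n\mathbb E\|V\|_F^2)^{1/2}$. For a vector $v$, this gives $|v|^2=\mathbb E\|v\|^2$.

Let $H^t$ have rows $\nabla f_i(x^t)$, so that $JH^t=\nabla f(x^t)$. The deviation and the two tracking errors are

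$$D^{t,k}=X^{t,k}-x^t,\qquad R_y^t=Y^t+(J_c-J)H^t,\qquad R_z^t=Z^t+(I-J_c)H^t .$$

Define the numbers

$$g_t=|\nabla f(x^t)|,\quad \delta_t=\max_{1\le k\le K+1}|D^{t,k}|,\quad r^y_t=|R_y^t|,\quad r^z_t=|R_z^t|,\quad \nu_t=|\Xi^t|,$$
$$e_t=L\delta_t+\bar\sigma,\qquad w_t=g_t+e_t+\nu_t .$$

They are finite, by induction from Assumptions 1 and 3. **A symbol without its index $t$ denotes the root mean square over $t=1,\dots,T$.** Thus $g^2$ is the left side of (6), and $\nu$ has its earlier meaning. The triangle inequality gives

$$\bar\sigma\le e\le L\delta+\bar\sigma,\qquad e\le w\le g+e+\nu.\tag{9}$$

The following lemmas hold under Assumptions 1–3 for all the recursions in Theorem 1.

**Lemma 1 (Descent lemma).** *If $L\eta\le1/2$, then*
$$g^2\le\frac{2\mathcal E_1}{\eta T}+2L\eta\Big(\frac{\bar\sigma^2}n+\omega\nu^2\Big)+L^2\delta^2.$$

**Lemma 2 (Deviation lemma).** *For every step size, $\delta\le\dfrac{4\eta}p\,(2w+r^y+r^z)$.*

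**Lemma 3 (Tracking lemma).** *If $L\eta\le1/4$ and $T\ge K$, then $r^y\le\dfrac{13w}p$ and $r^z\le\dfrac{6e+2L\eta w}q$.*

Lemmas 2 and 3 show that $L\delta$ is a small multiple of $w$. By (9), it is then a small multiple of $g+\bar\sigma+\nu$. Substituting this in Lemma 1 gives Theorem 1.

## V. Comparison with the Existing Proof

Table I compares the two arguments, with our bounds evaluated at $\nu=0$.

**Table I.** Two analyses of the non-convex bound.

| | Chen, Wang and Brinton [1] | This work |
|---|---|---|
| Error lemmas besides descent | four | two |
| Closing step | Lyapunov function, three constants, five sign conditions | one scalar inequality |
| Sampling error $\Xi^t$ | omitted | retained |
| Step size limit | $p^2q/(945KL)$ | $p\theta/(264KL)$ |
| Higher-order term | $L^2K\gamma^2\sigma^2/(p^2q)^2$ | $L^2K\gamma^2\sigma^2/(p\theta)^2$ |

Three choices shorten the argument. The trackers obey the same recursion, with $B^t$ playing the role of $W$. Taking a maximum over $k$ in $\delta_t$ merges the deviation and sample gap lemmas of [1]. Finally, averaging over time before combining the inequalities leaves no weights to choose.

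## VI. Conclusion

We proved the non-convex bound for SD-GT from one descent estimate and two contraction estimates. The bound holds in full, with improved network dependence, whenever the server receives exact subnet averages. It is false in general for the published upload under partial sampling, while the gradient upload converges for every sample size. We leave open whether the published upload converges for small samples under additional spectral conditions on $W$.

## Appendix A. Proofs of the Lemmas

### Part 1: Three Elementary Facts

**(F1) Contraction.** If $J_cV=0$, then $WV=(W-J_c)V$, so
$$|WV|\le\sqrt{1-q}\,|V|\le(1-q/2)|V| .$$
If $V$ is determined before the draw of round $t$, then $|B^tV|^2\le(\max_s\beta_s)|V|^2=\sqrt{1-p}\,|V|^2$, so
$$|B^tV|\le(1-p/4)|V| .$$
The same holds for $\mathbb EB^t$. The only other property of $B^t$ that we use is $\|B^t\|_2\le1$, so the proofs cover the averaged recursion too.

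**(F2) Gradient error.** Let $N^{t,j}$ be the noise in $G^{t,j}$. These matrices are martingale differences with $|N^{t,j}|\le\sigma$, and smoothness gives $|G^{t,j}-N^{t,j}-H^t|\le L\delta_t$. Martingale differences are orthogonal. Hence, for $k\le K$ and deterministic matrices with $\|M_j\|_2\le1$,
$$\Big|\frac1K\sum_{j=1}^kM_j(G^{t,j}-H^t)\Big|\le L\delta_t+\bar\sigma=e_t .$$
In particular $|\bar G^t-H^t|\le e_t$. By (5) and smoothness, it follows that
$$|x^{t+1}-x^t|\le\eta w_t,\qquad |H^{t+1}-H^t|\le L\eta w_t.\tag{10}$$

**(F3) Geometric recursion.** Suppose that nonnegative numbers satisfy $v_t\le(1-a)v_{t-1}+u_t$ for $1\le t\le T$, with $v_0=0$ and $0<a\le1$. Then $v\le u/a$. Indeed, delaying a sequence by one step does not increase its root mean square, so $v\le(1-a)v+u$.

### Part 2: The Three Lemmas

**Proof of Lemma 1.** Put $\bar N^t=\frac1K\sum_kN^{t,k}$. By (5), $x^{t+1}=x^t-\eta(u+b)$, where
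$$u=J(\bar G^t-\bar N^t),\qquad b=J(\bar N^t+\Xi^t).$$
Smoothness gives $|u-\nabla f(x^t)|\le L\delta_t$, and $b$ has mean zero given $x^t$.

The $nK$ gradient noises and the $S$ subnet rows $\Xi^t_s$ of $\Xi^t$ are pairwise orthogonal in mean square. Therefore
$$|b|^2\le\frac{\sigma^2}{nK}+\sum_s\Big(\frac{m_s}n\Big)^2\mathbb E\|\Xi^t_s\|^2\le\frac{\bar\sigma^2}n+\omega\nu_t^2 .$$
Using smoothness of $f$ and then $L\eta\le1/2$,
$$\begin{aligned}\mathbb Ef(x^{t+1})-\mathbb Ef(x^t)&\le-\eta\,\mathbb E\langle\nabla f(x^t),u\rangle+L\eta^2(|u|^2+|b|^2)\\&=-\frac\eta2\big(g_t^2+|u|^2-|u-\nabla f(x^t)|^2\big)+L\eta^2(|u|^2+|b|^2)\\&\le-\frac\eta2g_t^2+\frac\eta2L^2\delta_t^2+L\eta^2\Big(\frac{\bar\sigma^2}n+\omega\nu_t^2\Big).\end{aligned}$$
Sum over $t$ and divide by $\eta T/2$. ∎

**Proof of Lemma 2.** Since $Y^t+Z^t=R_y^t+R_z^t+\nabla f(x^t)-H^t$, unrolling (3a) gives
$$D^{t,k+1}=W^kD^{t,1}-\gamma\sum_{j=1}^kW^{k+1-j}\big(G^{t,j}-H^t+R_y^t+R_z^t+\nabla f(x^t)\big).$$
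By (F2), $\delta_t\le|D^{t,1}|+\eta(w_t+r_t^y+r_t^z)$.

Next, $D^{1,1}=0$, and (3e) gives $D^{t+1,1}=B^tD^{t,K+1}-B^t(x^{t+1}-x^t)$. By (F1) and (10), $|D^{t+1,1}|\le(1-p/4)\delta_t+\eta w_t$. With $\delta_0=w_0=0$, we obtain
$$\delta_t\le(1-p/4)\delta_{t-1}+\eta(w_{t-1}+w_t+r_t^y+r_t^z).$$
Apply (F3). ∎

**Proof of Lemma 3.** By (3b) and (5), both trackers have the form
$$V^{t+1}=MV^t-(I-M)P(H^t+Q^t),\qquad V^1=-PG^0,$$
with the following data. The bounds on $Q^t$ come from (F2).

| $V$ | $M$ | $P$ | $Q^t$ | bound on $\lvert Q^t\rvert$ | $a$ |
|---|---|---|---|---|---|
| $Z$ | $W$ | $I-J_c$ | $\bar G^t-H^t$ | $e_t$ | $q/2$ |
| $Y$ | $B^t$ | $J_c-J$ | $\bar G^t-H^t+\Xi^t$ | $w_t$ | $p/4$ |

The tracking error $R^t=V^t+PH^t$ therefore satisfies $|R^1|\le\sigma$ and
$$R^{t+1}=MR^t-(I-M)PQ^t+P(H^{t+1}-H^t).$$
Fact (F1) applies to $MR^t$, because $J_cR_z^t=0$ and $R_y^t$ is determined before the draw. With (10), this gives
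$$|R^{t+1}|\le(1-a)|R^t|+2|Q^t|+L\eta w_t .$$
Now apply (F3). The initial value enters as the input $(\sigma,0,\dots,0)$, whose root mean square is $\sigma/\sqrt T\le\bar\sigma\le e\le w$. Hence
$$r^z\le\frac2q(3e+L\eta w),\qquad r^y\le\frac4p(3w+L\eta w)\le\frac{13w}p.\qquad∎$$

## Appendix B. Proofs of Theorems and Corollaries

### A. Proof of Theorem 1

Let $\alpha=264L\eta/(p\theta)\le1$. Lemma 3 gives $r^y+r^z\le20w/\theta$. By Lemma 2 and (9),
$$L\delta\le\frac{88L\eta}{p\theta}\,w\le\frac\alpha3\,(g+L\delta+\bar\sigma+\nu).$$
Thus $L\delta\le\frac\alpha2(g+\bar\sigma+\nu)$, and so $L^2\delta^2\le\frac12g^2+\frac12\alpha^2(\bar\sigma+\nu)^2$. Insert this in Lemma 1 and move $\frac12g^2$ to the left side to obtain (6). ∎

### B. Proof of Corollary 1

In cases 1 and 2, $U^t$ is constant on each subnet. In case 3, $A^t=J_c$. In all three cases $\nu=0$, so (6) gives the first claim. For (7), take
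$$\eta=K\gamma=\min\left\{\Big(\frac{\mathcal E_1nK}{L\sigma^2T}\Big)^{1/2},\ \Big(\frac{\mathcal E_1Kp^2\theta^2}{L^2\sigma^2T}\Big)^{1/3},\ \frac{p\theta}{264L}\right\},$$
omitting the first two entries if $\sigma=0$. Evaluating $\mathcal E_1/(\eta T)$ at the three entries gives the three terms of (7), up to constants. The two noise terms of (6) increase with $\eta$. At the first and second entries, respectively, they are constant multiples of the first and second terms of (7). ∎

### C. Proof of Theorem 2

Here $J=J_c$, so $Y^t=0$. At the start of a round, write the server model as $x$, the client models as $c\pm a$, and the rows of $Z$ as $\pm\zeta$. The upper sign refers to client 1, and a superscript $+$ will denote the next round.

The gradients are $(c+a/2)\pm(c/2+a)$. Put $v=c/2+a+\zeta$. Since $W$ multiplies differences by $-3/4$, steps (3a) and (3b) produce models $c'\pm a'$ and trackers $\pm\zeta^+$, where
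$$c'=c-\gamma(c+a/2),\qquad a'=-\tfrac34(a-\gamma v),\qquad\zeta^+=-\tfrac34v-(c/2+a).$$
Let $\epsilon=1$ if client 1 is sampled, and $\epsilon=-1$ otherwise. The server and the sampled client move to $x^+=x+(c'-c)+\epsilon(a'-a)$. The other client stays at $c'-\epsilon a'$. Therefore
$$c^+=c'+\tfrac12(x-c)-\tfrac12\epsilon a,\qquad a^+=a'-\tfrac12a+\tfrac12\epsilon(x-c).$$

The sign $\epsilon$ has mean zero and is independent of the current state. Thus $\mathbb E(x^+-c^+)=\frac12\mathbb E(x-c)$, and $\mathbb Ex=\mathbb Ec$ in every round. The means $(x_t,a_t,v_t)$ of $(x,a,v)$ in round $t$ consequently obey
$$\begin{aligned}x_{t+1}&=(1-\gamma)x_t-\tfrac\gamma2a_t,\\ a_{t+1}&=-\tfrac54a_t+\tfrac{3\gamma}4v_t,\\ v_{t+1}&=-\tfrac34v_t+\tfrac12(x_{t+1}-x_t)+(a_{t+1}-a_t).\end{aligned}\tag{11}$$
The first two states are $(1,0,0)$ and $(1-\gamma,0,-\gamma/2)$, and $a_3=-3\gamma^2/8\ne0$. So the first three states are linearly independent.

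The characteristic polynomial of (11) is
$$\varphi(\lambda)=(\lambda+\tfrac54)(\lambda+\tfrac34)(\lambda-1+\gamma)-\tfrac{3\gamma}4(\lambda-1)(\lambda-1+\tfrac{3\gamma}4).$$
For $0<\gamma\le1/100$,
$$\varphi(-\tfrac54)<0,\qquad\varphi(-\tfrac65)\ge0.049-3.63\gamma>0,\qquad\varphi(-\tfrac34)<0,\qquad\varphi(1)>0 .$$
Hence its roots satisfy $\lambda_1<-\frac65<\lambda_2<-\frac34<\lambda_3<1$, and $x_t=\sum_jb_j\lambda_j^t$ for some constants $b_j$.

Suppose that $b_1=0$. The first line of (11) then makes $a_t$ a combination of $\lambda_2^t$ and $\lambda_3^t$, and the second line does the same for $v_t$. All states would lie in a two-dimensional subspace, contradicting the independence of the first three. Thus $b_1\neq0$, and $|x_t|\ge(6/5)^t$ for all large $t$. ∎

### D. Proof of Theorem 3

The step size condition gives $2L\eta/q\le1/2$. Lemmas 2 and 3 then yield
$$r^z\le\frac{6e}q+\frac w2,\qquad\delta\le\eta\Big(\frac{64w}{p^2}+\frac{24e}{pq}\Big).\tag{12}$$

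Consider $h$ vectors drawn uniformly without replacement from $u_1,\dots,u_m$, whose average is $\bar u$. Their mean has variance $\frac{m-h}{h(m-1)}\cdot\frac1m\sum_i\|u_i-\bar u\|^2$. Applying this standard identity in each subnet gives
$$\nu_t\le\frac\kappa\eta\,|(I-J_c)U^t| .$$

In case (a), $(I-J_c)U^t=-\eta\big((I-J_c)(\bar G^t-H^t)+R_z^t\big)$, so $\nu\le\kappa(e+r^z)$.

In case (b), $(I-J_c)U^t=(I-J_c)(D^{t,K+1}-D^{t,1}+\eta R_y^t)$, so
$$\nu\le\kappa\Big(\frac{2\delta}\eta+r^y\Big)\le\kappa\Big(\frac{141w}{p^2}+\frac{48e}{pq}\Big).$$

In both cases, $\nu\le\chi(w/2+7e/q)$ with $\chi\le1$. Since $w\le g+e+\nu$, it follows that
$$\nu\le\chi\Big(g+\frac{15e}q\Big),\qquad w\le2g+\frac{16e}q .$$

Set $\alpha=1050L\eta/(p^2q)\le1/4$. Substituting the bound on $w$ in (12) gives $L\delta\le\alpha(qg+e)$. As $e\le L\delta+\bar\sigma$, we obtain in turn
$$L\delta\le2\alpha(qg+\bar\sigma),\qquad e\le qg+2\bar\sigma,\qquad\nu\le\chi\Big(16g+\frac{30\bar\sigma}q\Big).$$
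Using $1024L\eta\le1/4$, these imply
$$L^2\delta^2\le\frac{g^2}2+8\alpha^2\bar\sigma^2,\qquad 2L\eta\omega\nu^2\le\frac{g^2}4+\frac{3600L\eta\omega\chi^2\bar\sigma^2}{q^2}.$$
Insert both bounds in Lemma 1 and move $\frac34g^2$ to the left side to obtain (8). ∎
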